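# The preference-free price of a drawdown constraint in complete Lévy markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lifetime consumption and investment when discounted wealth must stay above a fraction $\alpha$ of its running maximum. The market is complete, and its state price density is the exponential of a Lévy process, with jumps of either sign. For an investor who starts at her maximum, we show that the constraint can be replaced by one linear budget constraint, whose shadow price is explicit and does not depend on the utility function. This reduces the problem to a static one for every $\alpha$ and every concave utility. In the Black–Scholes model with Sharpe ratio $\lambda$ and discount rate $\beta$, the constraint has the same welfare effect as lowering $\lambda^2$ to $(1-\alpha)\lambda^2-2\alpha\beta$, as long as this number is nonnegative. In a class of one-factor diffusion markets, a preference-free price exists for small $\alpha$, and Black–Scholes is the only member in which it exists for every $\alpha$ and every initial state.

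**Key words:** drawdown constraint, shadow price, Lévy process, Wiener–Hopf factorization, verification.

**AMS 2020 subject classifications:** 91G10, 60G51, 93E20.

## 1 Introduction

In a complete market, the consumption-investment problem of Merton [18] is solved for all investors by a single object. Cox and Huang [6] and Karatzas, Lehoczky and Shreve [14] replaced the wealth dynamics by one budget constraint, written with the state price density. For constraints on wealth, He and Pagès [13] and El Karoui and Jeanblanc [11] multiplied this density by a monotone process. In general that multiplier changes with the utility function.

This paper concerns the drawdown constraint $X_t\ge\alpha\sup_{s\le t}X_s$. Grossman and Zhou [12] introduced it for the long-term growth rate of utility, and Cvitanić and Karatzas [7] reduced their problem to an unconstrained one. Using the Azéma–Yor processes of [4], Cherny and Obłój [5] and Kardaras, Obłój and Platen [15] carried this reduction to semimartingale markets. It is suited to long-run criteria and requires the running maximum of wealth to be continuous. Klass and Nowicki [16] showed that the Grossman–Zhou strategy can lose its optimality in discrete time.

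Less is known for lifetime consumption. In the Black–Scholes model, Roche [21] treated power utility. Elie and Touzi [10] obtained a closed form for general utilities under three conditions: $\alpha(1+2\beta/\lambda^2)<1$, a bound on the asymptotic elasticity, and a condition on risk aversion. Finite horizon problems have been studied through viscosity solutions [9] and asymptotic expansions [1]. Cherny and Obłój [5] point out that the results on consumption are confined to the Black–Scholes model, and leave open how far their reduction extends to such problems.

We start from an observation on formula (3.17) of [10]. For every utility, it is the wealth function of an *unconstrained* investor in another Black–Scholes market. This suggests that the constraint should be absorbed by changing the market, whereas [5, 7] change the utility.

Our main result is that this can be done in every complete Lévy market. Write the state price density as $e^{-\xi_t-\beta t}$. Let $M$ be the running maximum of $\xi$, and $M^c$ its continuous part. There are two constants $\rho$ and $k$, determined by one scalar equation, such that all constrained investors who start at their maximum consume as if they were unconstrained and prices were multiplied by
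$$\Lambda_t=\exp\Big(k+\rho M^c_t+\sum_{s\le t}\min(\Delta M_s,k)\Big).$$
The constants do not depend on the utility function. No restriction is placed on $\alpha\in(0,1)$ or on the jumps, and the utility is only assumed concave and nondecreasing.

We compute the law of the resulting price from the Wiener–Hopf factors of $\xi$. When this law has no atoms, we obtain all attainable distributions of consumption, so that the reduction also applies to non-concave and rank-dependent criteria. When $\xi$ has no upward jumps, the constrained investor is equivalent to an unconstrained one in an explicit second Lévy market. Finally, we show that the phenomenon survives for small $\alpha$ when the Sharpe ratio is a function of $\xi$, but not in general for large $\alpha$.

Several ingredients come from earlier work. Monotone multipliers are taken from [11, 13], and the pricing of distributions from Dybvig [8]. Riedel [20] used running maxima to solve the ratcheting of *consumption* for general utilities in complete Lévy markets. Deducting a fixed share of each new maximum is the tax scheme of Albrecher and Hipp [2]. The truncation at $k$ recalls the deductible of Arrow [3], whose optimality is also independent of the utility. As in [10], the horizon is infinite and all amounts are discounted.

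Section 2 sets up the problem and Section 3 states the results. Section 4 explains how the shadow price can be guessed. Section 5 contains the proofs.

## 2 Problem formulation

Let $(\Omega,\mathcal F,\mathbb F,\mathbb Q)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Here $\mathbb Q$ is the pricing measure, $\mathbb E$ is its expectation, and the riskless asset is the numéraire. We fix $\beta>0$ and $\alpha\in(0,1)$, and write $X^*_t:=\sup_{s\le t}X_s$.

The market is described by a real càdlàg adapted process $\xi$, with $\xi_0=0$, such that $e^{\xi_t+\beta t}$ is a martingale. The historical measure is given on each $\mathcal F_t$ by $d\mathbb P=e^{\xi_t+\beta t}d\mathbb Q$. Thus $e^{\xi}$ is the optimal wealth of an unconstrained logarithmic investor with unit capital and discount rate $\beta$. We call $\xi$ the *benchmark*, and set
$$M:=\xi^*,\qquad D:=M-\xi .$$
For a progressive process $\eta\ge0$, define
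$$\overline{\mathbb E}[\eta]:=\int_0^\infty\beta e^{-\beta t}\,\mathbb E^{\mathbb P}[\eta_t]\,dt=\beta\,\mathbb E\int_0^\infty e^{\xi_t}\eta_t\,dt. \tag{2.1}$$
This is the expectation under a probability $\overline{\mathbb P}$ on $\Omega\times\mathbb R_+$. The law of $\eta$ under $\overline{\mathbb P}$ is called its *lifetime law*. It is the historical law of $\eta$ at an independent exponential time of parameter $\beta$.

### 2.1 Strategies and the drawdown constraint

For $0\le\alpha z\le x\le z$, let $\mathcal A_\alpha(x,z)$ be the set of progressive, locally integrable consumption rates $C\ge0$ for which there is a càdlàg adapted process $X$ with
$$X_0=x,\qquad X+\int_0^\cdot C_t\,dt\ \text{ a local martingale},\qquad X\ge\alpha\,(z\vee X^*). \tag{2.2}$$
We write $\mathcal A_\alpha(x):=\mathcal A_\alpha(x,x)$. This set increases with $x$, since extra capital can be kept in cash.

Allowing every local martingale as a gains process means that the market is complete. One stock suffices in a model driven by one Brownian motion or one Poisson process, while general jumps require derivatives. The strategies constructed below only use claims on the path of $\xi$. If these are not all traded, our values are upper bounds.

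### 2.2 The optimal consumption-investment problem

A *utility* is a concave nondecreasing function $U:[0,\infty)\to[-\infty,\infty)$ which is finite on $(0,\infty)$. The value function is
$$u^\alpha(x,z):=\sup_{C\in\mathcal A_\alpha(x,z)}\frac1\beta\,\overline{\mathbb E}[U(C)],$$
where an expectation is $-\infty$ if its negative part is infinite.

**Definition 2.1** A strictly positive progressive process $Y$ is a *universal shadow price* if the following hold for all $x\ge 0$.

**(S1)** Every $C\in\mathcal A_\alpha(x)$ satisfies $\overline{\mathbb E}[YC]\le\beta x$.

**(S2)** If $\varphi:(0,\infty)\to[0,\infty]$ is nonincreasing and $\overline{\mathbb E}[Y\varphi(Y)]\le\beta x$, then $\varphi(Y)\in\mathcal A_\alpha(x)$.

There is at most one such process, up to $\overline{\mathbb P}$-null sets. Indeed, two of them satisfy $\overline{\mathbb E}[Y/Y']\le1$ and $\overline{\mathbb E}[Y'/Y]\le1$. In the unconstrained case $\alpha=0$, the martingale method shows that $e^{-\xi}$ has both properties.

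Let $F_Y$ denote the distribution function of the lifetime law of $Y$.

**Proposition 2.1** *Let $Y$ be a universal shadow price.*

*(i) For every utility,*
$$\beta\,u^\alpha(x,x)=\sup\big\{\overline{\mathbb E}[U(C)]:\ C\ge0,\ \overline{\mathbb E}[YC]\le\beta x\big\}. \tag{2.3}$$
*The right side depends on $Y$ only through $F_Y$, and one supremum is attained if and only if the other is.*

*(ii) If $F_Y$ is continuous, a law $\mu$ on $[0,\infty)$ is the lifetime law of some $C\in\mathcal A_\alpha(x)$ if and only if*
$$\int_0^1F_\mu^{-1}(1-t)\,F_Y^{-1}(t)\,dt\le\beta x. \tag{2.4}$$

**Proof.** Let $\overline{\mathbb E}[YC]\le\beta x$, and let $\mu$ be the lifetime law of $C$. The Hardy–Littlewood inequality gives (2.4).

Conversely, assume (2.4). Let $\varphi(y)$ be the average of $t\mapsto F_\mu^{-1}(1-t)$ over $[F_Y(y-),F_Y(y)]$, or its value there if this interval is a point. Then $\varphi$ is nonincreasing and $\overline{\mathbb E}[Y\varphi(Y)]$ is the left side of (2.4). Hence $\varphi(Y)\in\mathcal A_\alpha(x)$. Jensen's inequality gives $\overline{\mathbb E}[U(\varphi(Y))]\ge\int U\,d\mu$, and $\varphi(Y)$ has law $\mu$ if $F_Y$ is continuous. Together with (S1), this proves both claims. □

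**Remark 2.1** When a universal shadow price exists, nothing is gained by pooling guarantees. Suppose a fund with capital $x$ pays $C^1,\dots,C^n$ to its clients and obeys the constraint only in aggregate. The amounts $x_i:=\overline{\mathbb E}[YC^i]/\beta$ sum to at most $x$. By the proof above, client $i$ does at least as well with $x_i$ in an individually constrained account, whatever her utility.

## 3 The main results

### 3.1 The universal shadow price

Sections 3.1 to 3.5 use the following assumption.

**Assumption 3.1** $\xi$ is an $\mathbb F$-Lévy process under $\mathbb Q$.

Then $\xi$ is also a Lévy process under $\mathbb P$. For $(\rho,k)$ in the broken line
$$\mathcal K:=\big([0,1]\times\{0\}\big)\cup\big(\{1\}\times[0,\infty)\big),$$
we split $M=A+B$, where
$$A_t:=\rho M^c_t+\sum_{s\le t}(\Delta M_s\wedge k),\qquad B_t:=(1-\rho)M^c_t+\sum_{s\le t}(\Delta M_s-k)^+. \tag{3.1}$$

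**Lemma 3.1** *We have $\mathbb E[e^{M_\infty}]<\infty$, and exactly one $(\rho,k)\in\mathcal K$ satisfies*
$$(1-\alpha)\,e^k\,\mathbb E[e^{A_\infty}]=1. \tag{3.2}$$

**Proof.** Choose $c$ with $\mathbb Q(\inf_{s\le1}\xi_s>-c)\ge1/2$. The strong Markov property gives $\mathbb Q(M_1>r)\le2\mathbb Q(\xi_1>r-c)$, so $\mathbb E[e^{M_1}]<\infty$. Cutting time into unit intervals, we get $\mathbb E[e^{M_\infty}]\le\sum_ne^{-\beta n}\mathbb E[e^{M_1}]<\infty$.

By dominated convergence, the left side of (3.2) is continuous along $\mathcal K$. It starts at $1-\alpha$. It is constant or strictly increasing on the first branch, and increases strictly to infinity on the second. □

From now on $(\rho,k)$ is this pair.

**Theorem 3.1** *Under Assumption 3.1, for every $\alpha\in(0,1)$, the process*
$$Y_t:=\exp(k+A_t-\xi_t)=\exp(k+D_t-B_t)$$
*is a universal shadow price.*

### 3.2 Explicit solution under the drawdown constraint

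To start below the maximum, we need one more parameter $d\ge0$. Set $M^d:=(M-d)^+$ and $D^d:=d+M^d-\xi$. Define $A^d,B^d$ from $M^d$ by (3.1), and let
$$Y^d:=\exp(k+D^d-B^d).$$
For a nonincreasing function $\varphi\ge0$ and $y>0$, define
$$g(y):=\frac1\beta\overline{\mathbb E}[Y\varphi(yY)],\qquad h(y,d):=\mathbb E\Big[\int_0^\infty\varphi(yY^d_t)\,dt+\alpha\,g\big(ye^{-B^d_\infty}\big)\Big]. \tag{3.3}$$

**Theorem 3.2** *Let Assumption 3.1 hold. Let $U$ be strictly concave and $C^1$ on $(0,\infty)$, with $U'(0+)=\infty$ and $U'(\infty)=0$, and take $\varphi:=(U')^{-1}$. Suppose that $g(y)=z<\infty$.*

*Then, for every $x\in(\alpha z,z]$, the equation $h(y,d)=x$ has a solution $d\ge0$, and one can take $d=0$ if $x=z$. The consumption and wealth processes*
$$\hat C_t=\varphi(yY^d_t),\qquad \hat X_t=h\big(ye^{-B^d_t},D^d_t\big)$$
*are optimal for $u^\alpha(x,z)$. Moreover $\hat X=z\vee\hat X^*$ on $\{D^d=0\}$.*

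If $g$ is finite, it decreases continuously from $\infty$ to $0$, so every $z>0$ is covered. For $x=z$, the last statement says that all these investors are at their maxima whenever the benchmark is at its own.

### 3.3 The law of the shadow price

We recall a fact from fluctuation theory [17, Chapter 6]. Under $\mathbb P$, stop $M$ at an independent exponential time of parameter $\beta$. Its closed range has the law of the closed range of a subordinator, the ladder height process, run up to an independent exponential time of parameter one. Write the Laplace exponent of this subordinator as
$$\Phi(\theta)=a\theta+\int_0^\infty(1-e^{-\theta r})\,\Pi(dr).$$
It is determined by the Wiener–Hopf factor $\overline{\mathbb E}[e^{-\theta M}]=1/(1+\Phi(\theta))$. Set
$$\Phi_\alpha(\theta):=(1-\rho)a\theta+\int_0^\infty\big(1-e^{-\theta(r-k)^+}\big)\Pi(dr).$$

**Theorem 3.3** *Under Assumption 3.1, equation (3.2) is equivalent to*
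$$1+\Phi_\alpha(1)=(1-\alpha)\,e^k\,\big(1+\Phi(1)\big). \tag{3.4}$$
*Under $\overline{\mathbb P}$, the variables $B$ and $D$ are independent, and $\overline{\mathbb E}[e^{-\theta B}]=1/(1+\Phi_\alpha(\theta))$ for $\theta\ge0$. Consequently,*
$$\overline{\mathbb E}[Y^\theta]=e^{k\theta}\,\frac{1+\Phi(\theta)}{1+\Phi_\alpha(\theta)}\;\overline{\mathbb E}[e^{-\theta\xi}],\qquad0\le\theta<1. \tag{3.5}$$

Apart from the constant $e^k$, the constraint therefore changes one Wiener–Hopf factor of the market and leaves the other intact.

### 3.4 The Black–Scholes model and markets with crashes

**Corollary 3.1** *Let Assumption 3.1 hold. Suppose that $\xi$ has no positive jumps and that its paths are not monotone. Let $\psi(\theta):=\log\mathbb E^{\mathbb P}[e^{\theta\xi_1}]$, and let $\gamma>0$ solve $\psi(\gamma)=\beta$. Then*
$$\rho=\min\{1,\alpha(1+\gamma)\},\qquad e^{-k}=\min\{1,(1-\alpha)(1+1/\gamma)\}. \tag{3.6}$$
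*For every utility, $u^\alpha(x,x)$ equals the unconstrained value, with capital $e^{-k}x$, in the Lévy market where $\psi$ is replaced by*
$$\psi_\alpha(\theta):=\psi(\theta)-\rho\,\theta\,\frac{\beta-\psi(\theta)}{\gamma-\theta}. \tag{3.7}$$

In the Black–Scholes model with Sharpe ratio $\lambda\neq0$, we have $\psi(\theta)=\frac12\lambda^2\theta(1+\theta)-\beta\theta$ and $\gamma=2\beta/\lambda^2$. Formula (3.7) replaces $\lambda^2$ by $(1-\rho)\lambda^2$. All the lifetime laws of prices are atomless here, so Proposition 2.1(ii) yields the following.

**Corollary 3.2** *In the Black–Scholes model, the lifetime laws of the plans in $\mathcal A_\alpha(x)$ are exactly those available without the constraint from capital $x_\alpha$ at Sharpe ratio $\lambda_\alpha$, where*
$$\lambda_\alpha^2=\big((1-\alpha)\lambda^2-2\alpha\beta\big)^+,\qquad x_\alpha=x\,\min\Big\{1,(1-\alpha)\Big(1+\frac{\lambda^2}{2\beta}\Big)\Big\}.$$

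For example, take $\lambda=0.4$ and $\beta=0.03$. A guarantee at level $\alpha=1/2$ lowers the effective Sharpe ratio to about $0.22$. At $\alpha=8/11$ it cancels the whole benefit of the risky asset, for every investor.

Assumption 3.1 of [10] says precisely that $\lambda_\alpha>0$, and the parameter $\delta$ used there equals $2\beta/\lambda_\alpha^2$. In that case $D$ and $B$ are exponential with parameters $1$ and $\delta$, and our $g$ is the function (3.17) of [10].

### 3.5 Upward jumps and power utility

If $a=0$, so that $M$ increases only by jumps, then $k>0$ for every $\alpha>0$. Take for instance
$$\xi_t=jJ_t-\big(\beta+\nu(1-e^{-j})\big)t,$$
where $j>0$ and $J$ is a Poisson process with historical intensity $\nu$. Here $D$ is standard exponential under $\overline{\mathbb P}$. The factorization gives $a=0$ and $\Pi(dr)=(\nu/\beta)e^{r-j}dr$ on $(0,j)$. With $\chi(r):=1-(1+r)e^{-r}$, equation (3.4) becomes
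$$\beta+\nu\chi\big((j-k)^+\big)=(1-\alpha)e^k\big(\beta+\nu\chi(j)\big).$$

Now let $U(c)=c^p/p$ with $p<1$, $p\ne0$, and put $p':=p/(1-p)$. In any Lévy market, (2.3) and Theorem 3.3 give
$$u^\alpha(x,x)=\left(\frac{e^{-kp'}\,\overline{\mathbb E}[e^{-p'D}]}{\beta\,(1+\Phi_\alpha(-p'))}\right)^{1-p}\frac{x^p}{p},\qquad x>0,$$
provided that $1+\Phi_\alpha(-p')>0$. Otherwise the value is $+\infty$.

### 3.6 A state-dependent Sharpe ratio

We now replace Assumption 3.1 by the following one.

**Assumption 3.2** $d\xi_t=\lambda(\xi_t)\,dW_t-\big(\beta+\frac12\lambda(\xi_t)^2\big)dt$, where $W$ is a Brownian motion under $\mathbb Q$ and $\lambda>0$ is Lipschitz, bounded and bounded away from zero.

This describes a stock whose Sharpe ratio $\lambda(\xi_t)$ is a function of the benchmark. A change of initial state amounts to a translation of $\lambda$. Define
$$\gamma(r):=\frac{2\beta}{\lambda(r)^2},\qquad s(r):=\int_{-\infty}^r e^{\int_0^v(1+\gamma)}dv,\qquad q:=\frac{s'}{s},\qquad w:=\frac{\gamma}{\beta q}.$$
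The function $q$ lies between $1+\inf\gamma$ and $1+\sup\gamma$. Hence
$$\alpha_0:=\inf_{m\ge0,\ r\le m}\frac{w(m)}{q(m)\,w(r)}>0.$$
For constant $\lambda$, we have $\alpha_0=1/(1+\gamma)$.

**Theorem 3.4** *Let Assumption 3.2 hold.*

*(i) If $\alpha\le\alpha_0$, then $Y:=\big(s(M)/s(0)\big)^\alpha e^{-\xi}$ is a universal shadow price.*

*(ii) If $w$ is not constant on $[0,\infty)$, there is no universal shadow price for $\alpha$ close enough to $1$.*

*(iii) A universal shadow price exists for every $\alpha$ and every initial state if and only if $\lambda$ is constant.*

## 4 Guessing the shadow price

This section is formal and is not used in the proofs.

The constraint holds if and only if $\alpha Z\le X\le Z$ for some nondecreasing process $Z$. Wealth is a supermartingale, so it is enough to impose the lower bound at infinity. This leads to
$$X_t=\mathbb E\Big[\int_t^\infty C_s\,ds+\alpha Z_\infty\,\Big|\,\mathcal F_t\Big]. \tag{4.1}$$

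Attach a multiplier $d\Lambda\ge0$ to the remaining constraint $X\le Z$, and let $N_t:=\mathbb E[\Lambda_\infty|\mathcal F_t]$. After integration by parts, consumption is priced at $\Lambda_t$, and the coefficient of $dZ_t$ in the Lagrangian is $(1-\alpha)N_t-\Lambda_{t-}$. This coefficient must be nonpositive, and must vanish when $Z$ increases.

A Lévy market starts afresh at each record of $\xi$. We therefore look for a multiplier that grows only at these records, with $N/\Lambda$ constant there. Then $\Lambda_t/\Lambda_{t-}$ takes a single value $e^k$ whenever $Z$ increases.

If $k>0$, then $Z$ can only increase at a jump. A smaller record leaves the investor in the same state as the previous one, so it must be absorbed entirely by $\Lambda$. If $k=0$, then $\Lambda$ is continuous and absorbs a constant share $\rho$ of $M^c$. These are the two branches of $\mathcal K$. The utility function has played no role.

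## 5 The verification argument

### 5.1 A general verification theorem

The next result holds in every market of Section 2. Stieltjes integrals are over $(0,\infty)$.

**Theorem 5.1** *Let $\Lambda>0$ be càdlàg, adapted and nondecreasing, with $\mathbb E[\Lambda_\infty]<\infty$. Suppose that $N_t:=\mathbb E[\Lambda_\infty|\mathcal F_t]$ satisfies*
$$(1-\alpha)N_t\le\Lambda_{t-},\qquad t>0. \tag{5.1}$$

*(i) Every $C\in\mathcal A_\alpha(x,z)$ satisfies*
$$\mathbb E\int_0^\infty\Lambda_tC_t\,dt\le\Lambda_0(x-z)+(1-\alpha)N_0z.$$

*(ii) Let $C\ge0$ be progressive and let $Z\ge0$ be càdlàg, adapted and nondecreasing, with $\mathbb E[\int_0^\infty C_tdt+\Lambda_\infty Z_\infty]<\infty$. Define $X$ by (4.1). Then*
$$\begin{aligned}\mathbb E\int_0^\infty\Lambda_tC_t\,dt={}&\Lambda_0(X_0-Z_0)+(1-\alpha)N_0Z_0\\&+\mathbb E\int(X-Z)\,d\Lambda-\mathbb E\int\big(\Lambda_--(1-\alpha)N\big)dZ.\end{aligned} \tag{5.2}$$

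**Proof.** (i) Take $X$ as in (2.2). Set $Z:=z\vee X^*$ and
$$\Gamma_t:=\Lambda_t(X_t-Z_t)+(1-\alpha)N_tZ_t+\int_0^t\Lambda_sC_s\,ds.$$
Since $X\ge\alpha Z$ and $N\ge\Lambda$, we have $\Gamma_t\ge\int_0^t\Lambda_sC_sds\ge0$. Integration by parts gives
$$d\Gamma=\Lambda_-(dX+C\,dt)+(1-\alpha)Z_-\,dN-(Z-X)\,d\Lambda-\big(\Lambda_--(1-\alpha)N\big)dZ.$$
The first two terms define local martingales, and the last two are nonincreasing. Thus $\Gamma$ is dominated by a nonnegative local martingale started at $\Gamma_0$. Hence $\mathbb E[\Gamma_t]\le\Gamma_0$, and we let $t\to\infty$.

(ii) Put $R:=\mathbb E[\Lambda_\infty Z_\infty]<\infty$. Fubini's theorem and optional projection give
$$\mathbb E\int_0^\infty\Lambda_tC_t\,dt+\alpha R=\Lambda_0X_0+\mathbb E\int X\,d\Lambda,\qquad R=N_0Z_0+\mathbb E\int N\,dZ.$$
Integration by parts gives
$$R=\Lambda_0Z_0+\mathbb E\int Z\,d\Lambda+\mathbb E\int\Lambda_-\,dZ.$$
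Write $\alpha R=R-(1-\alpha)R$. Use the last identity for the first term and the preceding one for the second. This yields (5.2). □

### 5.2 Proof of Theorem 3.1

We use three properties of the processes of Section 3.2.

**(P1)** For $t\le\infty$, the maps $d\mapsto A^d_t$ and $d\mapsto B^d_t$ are nonincreasing and $1$-Lipschitz. Indeed, the continuous part $\int\mathbf 1_{\{M>d\}}dM^c$ and the jumps $(M-M_-\vee d)^+$ of $M^d$ are nonincreasing in $d$, and $A^d+B^d=(M-d)^+$. Since $D^d=d\vee M-\xi$, it follows that $Y^d_t$ is continuous and nondecreasing in $d$.

**(P2)** Given $\mathcal F_t$, the process $(A^d_{t+\cdot}-A^d_t,\ B^d_{t+\cdot}-B^d_t,\ D^d_{t+\cdot})$ has the law of $(A^{d'},B^{d'},D^{d'})$ with $d'=D^d_t$. This follows from the independence and stationarity of the increments of $\xi$.

**(P3)** If $K$ is a continuous nondecreasing function of $A^d$, $B^d$ or $M^d$, then $dK$ is carried by $\{D^d=0\}$. Indeed, $K$ jumps only on this set. It is locally constant where $D^d$ and $D^d_-$ are both positive, and the set $\{D^d>0=D^d_-\}$ is countable.

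*Step 1: the multiplier.* Let $\Lambda^d:=e^{k+A^d}$ and $n(d):=\mathbb E[e^{A^d_\infty}]$. Since $Y^d=e^{d}\Lambda^de^{-\xi}$, formula (2.1) gives
$$\overline{\mathbb E}[Y^dC]=\beta e^d\,\mathbb E\int_0^\infty\Lambda^d_tC_t\,dt. \tag{5.3}$$
By (P1), $n$ is continuous and nonincreasing. By (P2), the martingale associated with $\Lambda^d$ is $N^d=\Lambda^dn(D^d)$. Using (3.2) and $\Delta A^d\le k$, we get
$$(1-\alpha)N^d_t\le(1-\alpha)n(0)\Lambda^d_t=e^{-k}\Lambda^d_t\le\Lambda^d_{t-}. \tag{5.4}$$
So (5.1) holds. For $d=0$ we have $(1-\alpha)N^0_0=1$, and Theorem 5.1(i) gives (S1).

We also claim that, if $Z$ is a continuous nondecreasing function of $B^d$, then
$$\int\big(\Lambda^d_--(1-\alpha)N^d\big)dZ=0. \tag{5.5}$$
If $k=0$, then (5.4) is an equality on $\{D^d=0\}$, and (P3) applies. If $k>0$, then $\rho=1$ and $B^d$ is a step process. At its jumps $D^d=0$ and $\Delta A^d=k$, so (5.4) is again an equality.

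*Step 2: a contraction estimate.* Let $\kappa:=\alpha\,\mathbb E[e^{B_\infty}]$. Apply (5.2) with $\Lambda=\Lambda^0$, $C=0$ and $Z=e^B$. This is allowed because $\Lambda^0_\infty Z_\infty=e^{k+M_\infty}$ is integrable. By (P1) and (P2), $X=\kappa Z$ on $\{D=0\}$. Then (P3) and (5.5) give
$$0=(\kappa-1)\Big(e^k+\mathbb E\int Z\,d\Lambda^0\Big)+1.$$
Hence $\kappa<1$.

*Step 3: financing a monotone plan.* Let $\varphi:(0,\infty)\to[0,\infty]$ be nonincreasing. Let $(S_i)$ be a random walk started at $0$, whose steps have the $\mathbb Q$-law of $B_\infty$. Define the $[0,\infty]$-valued functions
$$f(y):=\mathbb E\int_0^\infty\varphi(yY_t)\,dt,\qquad\tilde g(y):=\sum_{i\ge0}\alpha^i\,\mathbb E\big[f(ye^{-S_i})\big].$$
Define $\tilde h$ by (3.3), with $\tilde g$ in place of $g$. The function $\tilde g$ is nonincreasing and satisfies $\tilde g(y)=f(y)+\alpha\mathbb E[\tilde g(ye^{-B_\infty})]$. With (P1), this gives
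$$\alpha\tilde g(y)\le\tilde h(y,d)\le\tilde h(y,0)=\tilde g(y). \tag{5.6}$$

Suppose that $\tilde g(y)<\infty$. Set $C_t:=\varphi(yY^d_t)$ and $Z_t:=\tilde g(ye^{-B^d_t})$, the latter for $t\le\infty$. Let $X$ be the càdlàg process (4.1), so that $X+\int_0^\cdot C_tdt$ is a martingale. By (P2), for each $t$,
$$X_t=\tilde h(ye^{-B^d_t},D^d_t)\quad\text{a.s.} \tag{5.7}$$
For $s\le t$, (5.6) then gives $X_t\ge\alpha Z_t\ge\alpha Z_s\ge\alpha(Z_0\vee X_s)$ a.s. By right-continuity, $X\ge\alpha(Z_0\vee X^*)$. We have shown that
$$\varphi(yY^d)\in\mathcal A_\alpha\big(\tilde h(y,d),\tilde g(y)\big). \tag{5.8}$$

*Step 4: the capital used equals the shadow cost.* Assume first that $\varphi$ is also continuous, bounded and zero near infinity. Then $\varphi(y)\le c/y$ for some $c$. Since $1/Y\le e^\xi$, we have $f(y)\le c/(\beta y)$. Step 2 gives
$$\tilde g(y)\le\frac{c}{\beta(1-\kappa)y}.$$
By dominated convergence, $\tilde g$ and $\tilde h$ are continuous. Hence (5.7) holds for all $t$ simultaneously, and $X=Z$ on $\{D^d=0\}$. Moreover $\Lambda^d_\infty Z_\infty$ is bounded by a multiple of $e^{M_\infty}$.

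We may therefore apply (5.2). Its last two terms vanish by (P3) and (5.5). After division by $e^k$, it reads
$$e^{-k}\,\mathbb E\int_0^\infty\Lambda^d_t\,\varphi(yY^d_t)\,dt+\big(1-(1-\alpha)n(d)\big)\tilde g(y)=\tilde h(y,d). \tag{5.9}$$
For $d=0$, in view of (3.2), (5.3) and (5.6), this says that
$$g(y)=\tilde g(y). \tag{5.10}$$

For fixed $y$ and $d$, each side of (5.9) and of (5.10) is the integral of $\varphi$ against a positive measure on $(0,\infty)$. The test functions just used show that the corresponding measures are finite and equal on every interval $(0,b)$. Hence they coincide, and both identities hold for all nonincreasing $\varphi$. In particular $\tilde g=g$ and $\tilde h=h$.

Taking $y=1$ and $d=0$ in (5.8) gives $\varphi(Y)\in\mathcal A_\alpha(g(1))$ whenever $g(1)<\infty$. Since $\mathcal A_\alpha(x)$ increases with $x$, this proves (S2). □

**Remark 5.1** The same proof applies in discrete time, with $\xi$ a random walk and wealth recorded before consumption. Then $X_i+\sum_{l<i}C_l$ is a local martingale and $M^c=0$. Integrals become sums, $\Lambda_{t-}$ becomes $\Lambda_{i-1}$, and the normalizing factor $\beta$ becomes $1-e^{-\beta}$. This covers the binomial model.

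### 5.3 Proof of Theorem 3.2

Here $\varphi$ is continuous and $\varphi(\infty)=0$. Suppose that $g(y_0)<\infty$. Dominated convergence shows that $g$ is continuous on $[y_0,\infty)$. Since $h(y_0,0)=g(y_0)$, the variable $g(y_0e^{-B_\infty})$ is integrable. By (P1) and dominated convergence again, $h$ is continuous on $[y_0,\infty)\times[0,\infty)$.

As $d\to\infty$, we have $Y^d_t\to\infty$, and $B^d_\infty=0$ for $d\ge M_\infty$. Thus $h(y,\cdot)$ goes continuously from $z$ to $\alpha z$, and the required $d$ exists.

By (5.8), $\hat C\in\mathcal A_\alpha(x,z)$. The continuity of $h$ shows that (5.7) holds for all $t$ simultaneously. With (5.6), this gives the formula for $\hat X$ and the last assertion of the theorem.

By (5.9), $\hat C$ attains the bound of Theorem 5.1(i) for $\Lambda^d$. Hence $\overline{\mathbb E}[Y^dC]\le\overline{\mathbb E}[Y^d\hat C]<\infty$ for all $C\in\mathcal A_\alpha(x,z)$. Optimality follows by integrating
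$$U(C)\le U(\hat C)+yY^d(C-\hat C).\qquad\square$$

**Remark 5.2** Suppose that $u^\alpha(x,z)$ is finite. Applying Theorem 5.1(i) at other initial states shows that $ye^{d+k}\big(1,(1-\alpha)n(d)-1\big)$ is a supergradient of $u^\alpha$ at $(x,z)$. At interior points of differentiability, this gives $-u^\alpha_z/u^\alpha_x\ge1-e^{-k}$. So the Neumann condition $u^\alpha_z(z,z)=0$, on which the approach of [10] rests, fails when $k>0$.

### 5.4 Proofs of Theorem 3.3 and Corollary 3.1

**Proof of Theorem 3.3.** In this proof $(\rho,k)\in\mathcal K$ is arbitrary. The jumps of $M$ are the gaps of its closed range, and $M^c$ is the Lebesgue measure of that range. We may therefore compute the lifetime law of $B$ by applying (3.1) to the ladder height process. This produces a subordinator with exponent $\Phi_\alpha$, evaluated at an independent standard exponential time. The formula for $\overline{\mathbb E}[e^{-\theta B}]$ follows.

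Let $K$ be càdlàg, adapted and nondecreasing, with $K_0=0$ and $dK$ carried by $\{D=0\}$. Let $G\ge0$ be bounded and Borel. Fubini's theorem, optional projection and the strong Markov property give
$$\overline{\mathbb E}[K\,G(D)]=\beta\,\mathbb E\int dK_s\int_s^\infty e^{\xi_t}G(D_t)\,dt=\mathbb E\Big[\int e^{M}dK\Big]\,\overline{\mathbb E}[G(D)]. \tag{5.11}$$
Taking $G=1$ identifies the first factor as $\overline{\mathbb E}[K]$. The choices $K=1-e^{-\theta B}$ and $K=1-e^{-\theta M}$ then show that $D$ is independent of $B$, and also of $M$. Since $\log Y=k+D-B$ and $-\xi=D-M$, we obtain (3.5).

Finally, take $G=1$ and $dK=e^{-M}d(e^A)$ in (5.11). This gives $\mathbb E[e^{A_\infty}]-1=\overline{\mathbb E}[K]$. By the compensation formula for the ladder height process,
$$\overline{\mathbb E}[K]=\Big(\rho a+\int e^{-r}(e^{r\wedge k}-1)\,\Pi(dr)\Big)\int_0^\infty e^{-t}e^{-t\Phi_\alpha(1)}dt=\frac{\Phi(1)-\Phi_\alpha(1)}{1+\Phi_\alpha(1)}.$$
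Thus $\mathbb E[e^{A_\infty}]=(1+\Phi(1))/(1+\Phi_\alpha(1))$, and (3.2) is equivalent to (3.4). □

**Proof of Corollary 3.1.** Under $\overline{\mathbb P}$, the maximum $M$ is exponential with parameter $\gamma$; see [17, Chapter 8]. Hence $a=1/\gamma$ and $\Pi=0$, and (3.4) gives (3.6).

By time reversal, $D$ has the lifetime law of $(-\xi)^*$. So $\overline{\mathbb E}[e^{-\theta D}]=1/(1+\hat\Phi(\theta))$, where $\hat\Phi$ is the exponent of a subordinator. Since $\overline{\mathbb E}[e^{\theta\xi}]=\beta/(\beta-\psi(\theta))$, independence gives
$$\beta-\psi(\theta)=\beta(1-\theta/\gamma)\big(1+\hat\Phi(\theta)\big),\qquad-1<\theta<\gamma.$$
It follows that $\psi_\alpha=(1-\rho)\psi-\rho\beta\hat\Phi$. This is the exponent of a Lévy process $\xi^\alpha$, namely $\xi$ run at speed $1-\rho$ minus an independent subordinator. Letting $\theta\downarrow-1$ in (3.7) gives $\psi_\alpha(-1)=\psi(-1)=\beta$. So $\xi^\alpha$ is the benchmark of a Lévy market.

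Moreover,
$$\frac{\beta}{\beta-\psi_\alpha(\theta)}=\frac1{\big(1-(1-\rho)\theta/\gamma\big)\big(1+\hat\Phi(\theta)\big)}=\overline{\mathbb E}\big[e^{\theta(B-D)}\big].$$
Thus $e^{-\xi^\alpha}$ and $e^{-k}Y$ have the same lifetime law. We conclude by applying Proposition 2.1 in both markets. □

### 5.5 Proof of Theorem 3.4

Under $\mathbb Q$, the diffusion $\xi$ tends to $-\infty$. Its scale function is $s$ and its speed density is $w/s$. Let $T_m$ be the hitting time of $m$. For a starting point $r\le m$ and Borel $G\ge0$, we have $\mathbb Q_r(T_m<\infty)=s(r)/s(m)$ and
$$\mathbb E_r\int_0^{T_m}G(\xi_t)\,dt=\int_{-\infty}^m\Big(1\wedge\frac{s(r)}{s(v)}-\frac{s(r)}{s(m)}\Big)w(v)G(v)\,dv; \tag{5.12}$$
see [19, Chapter VII, §3]. Differentiating with respect to the barrier gives the joint occupation measure of $(\xi,M)$, started from $\xi=M=m$:
$$\mathbb E_m\int_0^\infty G(\xi_t,M_t)\,dt=\int_m^\infty\frac{s(m)}{s(b)}\,q(b)\int_{-\infty}^bw(v)G(v,b)\,dv\,db. \tag{5.13}$$

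*Step 1: a family of admissible plans.* Let $\ell>0$ be continuous and increasing, let $\varphi\ge0$ be nonincreasing, and set $C:=\varphi(\ell(M)e^{-\xi})$. For $m\ge0$, define
$$\Psi(m):=\int_{-\infty}^mw(v)\,\varphi\big(\ell(m)e^{-v}\big)dv,\qquad\zeta(m):=\int_m^\infty\Big(\frac{s(m)}{s(b)}\Big)^{1-\alpha}\Psi(b)\,q(b)\,db.$$
Suppose that $\Psi$ is nondecreasing and $\zeta(0)<\infty$. In the variable $\log s$, the function $\zeta$ is the integral of the translates of $\Psi$ against $e^{-(1-\alpha)t}dt$. Hence $\zeta$ is nondecreasing and $(1-\alpha)\zeta\ge\Psi$. Fubini's theorem also gives
$$\zeta(m)=\int_m^\infty\frac{s(m)}{s(b)}\big(\Psi(b)+\alpha\zeta(b)\big)q(b)\,db.$$

Let $Z:=\zeta(M)$ and define $X$ by (4.1). The last identity and (5.13) show that $X=Z$ on $\{D=0\}$. When $\xi_t=r$ and $M_t=m$, the strong Markov property and (5.12) give
$$X_t=\alpha\zeta(m)+\big((1-\alpha)\zeta(m)-\Psi(m)\big)\frac{s(r)}{s(m)}+\int_{-\infty}^m\Big(1\wedge\frac{s(r)}{s(v)}\Big)w(v)\,\varphi\big(\ell(m)e^{-v}\big)dv.$$
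This expression is at least $\alpha\zeta(m)$, is nondecreasing in $r$, and equals $\zeta(m)$ at $r=m$. Thus $\alpha Z\le X\le Z$, and $C\in\mathcal A_\alpha(\zeta(0))$.

*Step 2: proof of (i).* Take $\ell:=(s/s(0))^\alpha$ and $\Lambda:=\ell(M)$. The hitting probabilities give
$$N=\Lambda\Big(1+\frac{\alpha}{1-\alpha}\,\frac{s(\xi)}{s(M)}\Big).$$
So (5.1) holds and $(1-\alpha)N_0=1$, which proves (S1).

By (5.13), $\overline{\mathbb E}[Y\varphi(Y)]=\beta\zeta(0)$. To obtain (S2) from Step 1, it remains to check that $\Psi$ is nondecreasing. By superposition, it suffices to consider $\varphi=\mathbf 1_{(0,c)}$. Put $r(m):=\log(\ell(m)/c)$, so that $\Psi(m)=\big(\int_{r(m)}^mw\big)^+$. Wherever $\Psi>0$, we have $r(m)<m$ and
$$\Psi'(m)=w(m)-\alpha q(m)\,w(r(m))\ge0,$$
because $\alpha\le\alpha_0$.

*Step 3: proof of (ii).* For $\varepsilon\in\{1/2,1\}$, take
$$\varphi(y):=y^{-\varepsilon},\qquad\ell_\varepsilon(m):=\Big(\int_{-\infty}^mw(v)e^{\varepsilon v}dv\Big)^{1/\varepsilon}.$$
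Then $\Psi\equiv1$ and $\zeta\equiv x:=1/(1-\alpha)$. By Step 1, the plan $C^\varepsilon:=(\ell_\varepsilon(M)e^{-\xi})^{-\varepsilon}$ belongs to $\mathcal A_\alpha(x)$.

Let $\Lambda:=\ell_\varepsilon(M)$. The function $\ell_\varepsilon(m)e^{-m}$ is bounded and bounded away from zero, and $\inf q>1$. Hence $N\le c\Lambda$ for a constant $c$ that does not depend on $\alpha$. So (5.1) holds for $\alpha$ close to $1$. Since $Z$ is constant and $X=Z$ on $\{D=0\}$, the two parts of Theorem 5.1 show that $\hat C=C^\varepsilon$ satisfies
$$\overline{\mathbb E}\big[\hat C^{-1/\varepsilon}C\big]\le\overline{\mathbb E}\big[\hat C^{1-1/\varepsilon}\big]<\infty\qquad\text{for all }C\in\mathcal A_\alpha(x). \tag{5.14}$$
At most one admissible $\hat C$ satisfies (5.14). To see this, add the inequalities for two solutions and use the strict monotonicity of $c\mapsto c^{-1/\varepsilon}$.

Suppose that a universal shadow price $Y$ exists. Then $\overline{\mathbb E}[Y^{1-\varepsilon}]<\infty$. This is trivial for $\varepsilon=1$. For $\varepsilon=1/2$, it follows from the Cauchy–Schwarz inequality, since $\overline{\mathbb E}[YC^\varepsilon]$ and $\overline{\mathbb E}[1/C^\varepsilon]$ are finite. By (S1) and (S2), a multiple of $Y^{-\varepsilon}$ is admissible and satisfies (5.14). Therefore $\ell_\varepsilon(M)e^{-\xi}$ is proportional to $Y$ for both values of $\varepsilon$.

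The lifetime law of $M$ has full support in $[0,\infty)$, so $\ell_1$ is proportional to $\ell_{1/2}$ there. Differentiating this relation shows that $\int_{-\infty}^mw(v)e^{v/2}dv$ is proportional to $e^{m/2}$. Hence $w$ is constant on $[0,\infty)$, which proves (ii).

*Step 4: proof of (iii).* If $\lambda$ is constant, Theorem 3.1 applies. Conversely, applying (ii) to all translates of $\lambda$ shows that $w$ is constant on $\mathbb R$. Then
$$q'=q(1+\gamma-q)=q\big(1-(1-\beta w)q\big).$$
This autonomous equation has at most one positive equilibrium. The solution $q$ is monotone, bounded and larger than $1$, so its limits at $\pm\infty$ are both equal to that equilibrium. Thus $q$ is constant, and so are $\gamma=\beta wq$ and $\lambda$. □
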